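# Riccati Feedback with a Large Design Rate Stabilizes McKean–Vlasov PDEs Globally

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalise, Moschen and Pavliotis linearize the McKean–Vlasov PDE on the torus at a stationary state and obtain a finite-dimensional Riccati feedback that stabilizes this state locally. We prove that the same linear law is globally stabilizing once the design rate $\delta$ exceeds a threshold determined by the model and the target. We assume potentials in $W^{2,\infty}$, an even interaction $W$, eigenfunction actuators and a scalar state weight. Every initial distribution then converges at rate $\delta$, and the relative entropy decreases at rate $c_d\delta$ without overshoot. The threshold cannot be removed, and for uniform targets its order $\|\Delta W\|_\infty$ is optimal in the worst case. Applied to $N$ particles, the feedback brings empirical averages to mean-square error $O(1/N)$ from any configuration and keeps them there for all time. In two dimensions, a modal feedback with a state-dependent gain also handles logarithmic interactions. It prevents blow-up in the Keller–Segel equation and stabilizes the uniform state for every mass and all $L^2$ data, with a number of actuators linear in the mass. The main tools are a logarithmic Sobolev inequality modulo slow modes and a coercivity estimate for the Riccati gain.

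## 1. Introduction

Consider many diffusing particles on $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, subject to a potential $V$ and a pair interaction $W$. Their mean-field limit is the McKean–Vlasov equation [19]. If a planner adds $m$ fixed potentials $\alpha_j$ with amplitudes $u_j(t)$, it reads
$$
\partial_t\mu=\nabla\cdot\Big[\sigma\nabla\mu+\mu\nabla\Big(V+W*\mu+\sum_{j=1}^m u_j(t)\alpha_j\Big)\Big].\tag{1.1}
$$
For $u=0$, the stationary states are the probability densities satisfying
$$
\bar\mu=Z^{-1}\exp\big(-(V+W*\bar\mu)/\sigma\big).\tag{1.2}
$$
When attraction dominates noise there can be several, some of them unstable [6]. We ask whether a feedback computed from the linearization at one of them can attract the population from everywhere, including from the other stationary states.

For $W=0$, Breiten, Kunisch and Pfeiffer [5] proved local stabilization by Riccati feedback, and global stabilization by a different, nonlinear law. Kalise, Moschen and Pavliotis [13] carried the Riccati design over to (1.1) and proved local stabilization at any prescribed rate. They later interpreted it as a local convexification of the free energy [14] and extended it to several species [15]. In [16] they applied it to $N$ particles and obtained guarantees for configurations near the target, up to times $e^{cN}$. They also explain why local stability alone cannot remove either restriction.

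Global results are available through other mechanisms. A convex free energy gives convergence at a rate set by a logarithmic Sobolev constant [7]. Finitely many additive controls stabilize dissipative equations [3]. Large open-loop bilinear controls steer heat equations [9], and strong mixing flows, chosen according to the initial datum, prevent chemotactic blow-up [17].

These results do not describe the Riccati loop far from the target. The control in (1.1) multiplies the state, so the term discarded by linearization grows with the gain. In nonlinear systems, a faster linear design can shrink the basin of attraction [18]. We show that for (1.1) the basin instead becomes the whole space of probability measures at a finite design rate.

### 1.1. Contributions and main results

We use the design of [13] with state weight $\nu\,\mathrm{Id}$. There is one actuator for each normalized eigenfunction of the linearization whose decay rate is at most $\delta$. The feedback has the form $u_j=-\int s_j\,d\mu$ for fixed functions $s_j$.

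Our main result is Theorem 4.4. For $V,W\in W^{2,\infty}$ with $W$ even, and any stationary state $\bar\mu$, it gives a threshold $\delta_0$ such that, for all $\delta\ge\delta_0$, all $\nu>0$ and all initial data,
$$
H(\mu(t)\,|\,\bar\mu)\le e^{-c_d\delta t}H(\mu_0\,|\,\bar\mu),\qquad
\|\mu(t)-\bar\mu\|_{L^2(\bar\mu^{-1})}\le Ce^{-\delta t}\|\mu_0-\bar\mu\|_{L^2(\bar\mu^{-1})}.
$$
Here $H$ is the relative entropy, $c_d$ depends only on the dimension, and $C$ does not depend on $\mu_0$. For a uniform target one can take $\delta_0=C_d\|\Delta W\|_\infty$. Proposition 4.6 shows that this order cannot be improved in general.

Theorem 5.3 concerns $N$ particles driven by the same feedback, evaluated on their empirical measure. Above a threshold of the same form, the relative entropy $H_N$ of an exchangeable joint law with respect to $\bar\mu^{\otimes N}$ satisfies
$$
H_N(t)\le e^{-c_d\delta t}H_N(0)+C\qquad\text{for all }N\text{ and all }t\ge0 .
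$$
The entropy is not divided by $N$. For large design rates, this removes both the locality and the finite horizon in [16], with a transient rate that is smaller by a dimensional factor.

Theorem 6.3 treats logarithmic interactions in two dimensions, where uncontrolled solutions can blow up. A static feedback with finitely many actuators and a state-dependent gain makes every $L^2$ solution global and drives it to the target.

The proofs start from the fact, familiar from the relative entropy method [11], that a drift depending linearly on $\mu-\bar\mu$ contributes an exactly quadratic term to the entropy production. This term is therefore determined by the linearized closed loop, even far from $\bar\mu$. Two estimates make the observation effective. Theorem 3.2 bounds the entropy by a small multiple of the Fisher information plus the squared norm of the slow modes, in the spirit of inequalities that improve under moment constraints [2]. Proposition 4.3 shows that the Riccati gain, which need not be symmetric, is coercive on these modes up to an error that Theorem 3.2 absorbs.

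### 1.2. Outline of the paper

Section 2 fixes the setting and analyzes the linearization. Section 3 proves the functional inequality, and Section 4 proves global stabilization. Sections 5 and 6 treat particles and singular interactions. The appendix contains an entropy estimate for exchangeable laws.

## 2. Preliminaries

### 2.1. Notation and model setup

The following is assumed everywhere except in Section 6.

**Assumption 2.1 (Model assumptions).** We have $\sigma>0$ and $V,W\in W^{2,\infty}(\Omega)$, the potential $W$ is even, and $\bar\mu$ solves (1.2).

We write $\|\cdot\|_q$ for the norm of $L^q(\bar\mu)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\bar\mu)$. The zero-mean subspace of $L^2(\bar\mu)$ is $\mathcal X_0$, and HS denotes the Hilbert–Schmidt norm. Throughout,
$$
h=\mu/\bar\mu,\qquad g=h-1,
$$
so that $\|g\|=\|\mu-\bar\mu\|_{L^2(\bar\mu^{-1})}$. We call $h\ge0$ a *density* if $\int h\,d\bar\mu=1$. Its entropy and Fisher information are
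$$
H(h)=\int\phi(h)\,d\bar\mu,\quad \phi(s)=s\log s-s+1,\qquad \mathcal I(h)=\sigma\int\frac{|\nabla h|^2}{h}\,d\bar\mu .
$$
Let $\operatorname{div}_{\bar\mu}Z=\bar\mu^{-1}\nabla\cdot(\bar\mu Z)$ and $A=-\sigma\operatorname{div}_{\bar\mu}\nabla$. With domain $H^2(\Omega)$, the operator $A$ is self-adjoint and nonnegative, and it has a compact inverse on $\mathcal X_0$. By (1.2), equation (1.1) becomes
$$
\partial_tg=-Ag+\operatorname{div}_{\bar\mu}(h\nabla\Phi),\qquad \Phi=W*(\bar\mu g)+\sum_ju_j\alpha_j.\tag{2.1}
$$
On $\mathcal X_0$ define $\mathcal Kg=-\operatorname{div}_{\bar\mu}\nabla W*(\bar\mu g)$. Its kernel with respect to $\bar\mu$ is
$$
k(x,x')=-\operatorname{div}_{\bar\mu}\nabla_x\big[W(x-x')-(W*\bar\mu)(x)\big],
$$
which is bounded and has zero mean in each variable. Set
$$
\kappa=\|k\|_\infty,\qquad \beta=\sigma\|\nabla\log\bar\mu\|_\infty^2+\sigma\|\nabla^2\log\bar\mu\|_\infty .
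$$
Then
$$
\|\mathcal Kg\|_\infty\le\kappa\|g\|_1,\qquad\|\mathcal K^*g\|_\infty\le\kappa\|g\|_1,\qquad\|\mathcal K\|_{\rm HS}\le\kappa.\tag{2.2}
$$

Constants $c_d,C_d$ depend only on $d$. Constants $C_\Theta$ depend only on $d$ and the number $\Theta$ of Lemma 2.2. A plain $C$ may depend on the model and the design parameters. Unless stated otherwise, it does not depend on the initial datum, on time or on $N$.

### 2.2. The diffusion semigroup

Let $T_t=e^{-tA}$, with symmetric kernel $p_t$ relative to $\bar\mu$. We use three standard facts.

*Gaussian bounds.* There are $a\ge2$ and $C_0\ge1$, depending only on $d$, such that
$$
C_0^{-1}e^{\sigma t\Delta/a}f\le T_tf\le C_0\,e^{a\sigma t\Delta}f\qquad(f\ge0,\ \beta t\le1).\tag{2.3}
$$
These are Aronson's bounds [1] at time one, after rescaling space by $\sqrt{\sigma t}$. The rescaled drift is bounded by one.

*Gradient bound.* We have $\mathcal I(T_th)\le e^{2\beta t}\mathcal I(h)$ and $\frac d{dt}H(T_th)=-\mathcal I(T_th)$ [4]. Hence
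$$
H(h)\le H(T_\tau h)+4\tau\,\mathcal I(h)\qquad(\beta\tau\le1).\tag{2.4}
$$

*Entropy production.* Let $Z(t,x)$ be bounded, and let $\partial_th=-Ah+\operatorname{div}_{\bar\mu}(hZ)$ start from a probability measure. On compact subsets of $t>0$, the solution lies in $L^2_tH^1_x$ and is bounded above and away from zero, uniformly in the initial measure [1]. Consequently
$$
\frac d{dt}H(h)=-\mathcal I(h)-\langle\nabla h,Z\rangle.\tag{2.5}
$$
Girsanov's theorem gives $H(h(t))\le H(h(0))+Ct$, so upper bounds derived from (2.5) can be integrated from $t=0$.

Both (2.4) and (2.5) hold on $\Omega^N$ with reference measure $\bar\mu^{\otimes N}$ and the same $\beta$.

Our error terms are measured in the norm
$$
[g]_\tau=\big\|T_\tau|g|\big\|.
$$
It behaves like an $L^1$ norm below the scale $\sqrt{\sigma\tau}$ and like an $L^2$ norm above it. Positivity and contractivity of $T_t$ give
$$
\|g\|_1\le[g]_\tau\le\|g\|,\qquad\|T_\tau g\|\le[g]_\tau,\qquad[T_tg]_\tau\le[g]_\tau .
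$$
If $\beta\tau\le1$, then (2.3) gives $T_{\tau/a^2}|g|\le C_0^2T_\tau|g|$. Thus, for every $g\in L^2$,
$$
\|T_{\tau/2}g\|\le C_0^2[g]_\tau.\tag{2.6}
$$

### 2.3. Spectral analysis of the linearized dynamics

The uncontrolled linearization of (2.1) is $\partial_tg=-Gg$, where $G=A+\mathcal K$ on $\mathcal X_0$. Its spectrum is real [14]. We need a quantitative version of this fact in $L^2(\bar\mu)$.

**Lemma 2.2 (Eigenfunctions).** *The eigenvalues of $G$ satisfy $-\kappa\le\lambda_1\le\lambda_2\le\dots\to\infty$. Choose eigenfunctions $\psi_j$ that are orthonormal within each eigenspace. They form a Riesz basis of $\mathcal X_0$:*
$$
\Theta^{-1}|v|\le\Big\|\sum_jv_j\psi_j\Big\|\le\Theta|v|\quad(v\in\ell^2),\qquad 1\le\Theta\le\sqrt2\,(1+\kappa\|A^{-1}\|).
$$
*Let $(e_j)$ be their Gram–Schmidt orthonormalization, and let $\Lambda$ be the self-adjoint operator with $\Lambda e_j=\lambda_je_j$. Then $G=\Lambda+R$ with $\|R\|\le2\kappa$.*

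*Proof.* Since $W$ is even, $A^{-1}\mathcal K$ is symmetric. With $c=\kappa^2\|A^{-1}\|/2$,
$$
|\langle g,A^{-1}\mathcal Kg\rangle|\le\kappa\|A^{-1}g\|\,\|g\|\le\tfrac12\|g\|^2+c\langle g,A^{-1}g\rangle .
$$
Thus $S=\mathrm{Id}+A^{-1}(\mathcal K+c)$ satisfies $\frac12\le S\le(1+\kappa\|A^{-1}\|)^2$. The operator $(G+c)^{-1}=S^{-1}A^{-1}$ is compact, positive and symmetric for $\langle\cdot,S\cdot\rangle$. Its eigenspaces are therefore $S$-orthogonal and complete, which gives the Riesz bounds with $\Theta^2\le2\|S\|$. The bound $\lambda_1\ge-\kappa$ follows from (2.2).

The matrix of $G$ in the basis $(e_j)$ is upper triangular with diagonal $(\lambda_j)$. For $i<j$,
$$
\langle e_i,Ge_j\rangle=\langle e_i,Ge_j\rangle-\langle e_j,Ge_i\rangle=\langle e_i,(\mathcal K-\mathcal K^*)e_j\rangle .
$$
Hence the strictly triangular part $R$ satisfies $\|R\|_{\rm HS}\le2\kappa$. Finally, $G$ and $\Lambda+R$ agree on the span of the $e_j$, which is a core for both. ∎

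Let $E_\theta=\operatorname{span}\{\psi_j:\lambda_j\le\theta\}$, and let $P_\theta$ be the *orthogonal* projection onto $E_\theta$. It is a spectral projection of $\Lambda$.

**Lemma 2.3 (Semigroup estimates).** *Let $\kappa\tau\le1/24$, $0\le t\le\tau$, $g\in\mathcal X_0$ and $\tilde G\in\{G,G^*\}$.*

*(a) We have $\|e^{-t\tilde G}g-T_tg\|_\infty\le\frac1{12}[g]_\tau$. In particular, $\|e^{-t\tilde G}g\|\le2\|g\|$, $[e^{-t\tilde G}g]_\tau\le2[g]_\tau$ and $\|e^{-\tau\tilde G}g\|\le2[g]_\tau$.*

*(b) If $g\perp E_\theta$, then $e^{-tG^*}g\perp E_\theta$ and $\|e^{-tG^*}g\|\le e^{-(\theta-2\kappa)t}\|g\|$.*

*(c) We have $\|P_\theta g\|\le2e^{(\theta+2\kappa)\tau}[g]_\tau$.*

*Proof.* Duhamel's formula and (2.2) first give $\|e^{-t\tilde G}g\|_1\le e^{\kappa t}\|g\|_1$, and then $\|e^{-t\tilde G}g-T_tg\|_\infty\le(e^{\kappa t}-1)\|g\|_1$. This proves (a).

Since $G$ preserves $E_\theta$, the adjoint semigroup preserves $E_\theta^\perp$. On this space $\langle v,G^*v\rangle\ge(\theta-2\kappa)\|v\|^2$, which proves (b).

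Likewise, $\|e^{\tau G}v\|\le e^{(\theta+2\kappa)\tau}\|v\|$ for $v\in E_\theta$. Part (c) follows from (a) and the identity $\langle v,g\rangle=\langle e^{\tau G}v,e^{-\tau G^*}g\rangle$. ∎

## 3. A logarithmic Sobolev inequality modulo slow modes

The first lemma uses the positivity of $h$ to move the absolute value outside the semigroup.

**Lemma 3.1.** *For every density $h\in L^2$ and every $\tau>0$,*
$$
[g]_\tau\le3\|T_\tau g\|+4\sqrt{\tau\mathcal I(h)} .
$$

*Proof.* Fix $x$ and let $\mathbb E$ denote expectation under $p_\tau(x,\cdot)\bar\mu$. Put $b=\mathbb Eh$ and $s^2=b-(\mathbb E\sqrt h)^2$.

If $b\ge2$, then $\mathbb E|g|\le b+1\le3(b-1)$. If $b<2$, let $h'$ be an independent copy of $h$. By Cauchy–Schwarz,
$$
\mathbb E|h-b|\le\mathbb E|h-h'|\le\big(\mathbb E(\sqrt h-\sqrt{h'})^2\big)^{1/2}\big(\mathbb E(\sqrt h+\sqrt{h'})^2\big)^{1/2}\le\sqrt{2s^2}\sqrt{4b}\le4s .
$$
In both cases, $(T_\tau|g|)^2\le9(T_\tau g)^2+32s^2$ at $x$. By the spectral theorem,
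$$
\int s^2\,d\bar\mu=\|\sqrt h\|^2-\|T_\tau\sqrt h\|^2\le2\tau\|A^{1/2}\sqrt h\|^2=\tfrac\tau2\mathcal I(h).
$$
Integrating in $x$ proves the lemma. ∎

From now on let $L=4\log\big(12(C_0^2+1)\big)$, a dimensional constant.

**Theorem 3.2 (Entropy modulo slow modes).** *Let $\theta>0$ satisfy $\theta\ge24L(\beta+\kappa)$, and put $\tau=L/\theta$. Every density $h\in L^2$ satisfies*
$$
H(h)+[g]_\tau^2\le C_d\Big(\frac{\mathcal I(h)}\theta+\|P_\theta g\|^2\Big).\tag{3.1}
$$

*Proof.* Let $p=\|P_\theta g\|$ and $r=g-P_\theta g$. Since $\theta\ge4\kappa$, Lemma 2.3(a), (b) and (2.6) give
$$
\|e^{-\tau G^*}r\|\le e^{-L/4}\|e^{-\tau G^*/2}r\|\le e^{-L/4}\big(2p+(C_0^2+1)[g]_\tau\big)\le2p+\tfrac1{12}[g]_\tau .
$$
Another use of Lemma 2.3(a) yields $\|T_\tau g\|\le4p+\frac16[g]_\tau$. Inserting this in Lemma 3.1 and absorbing, we obtain
$$
[g]_\tau\le24p+8\sqrt{\tau\mathcal I(h)} .
$$
Finally, $\phi(s)\le(s-1)^2$ and (2.4) give $H(h)\le[g]_\tau^2+4\tau\mathcal I(h)$. ∎

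## 4. Riccati feedback and global stabilization

### 4.1. Formulation

Fix $\delta,\nu>0$ and let $m=\dim E_\delta$. Following [13], choose shape functions with $\operatorname{div}_{\bar\mu}\nabla\alpha_j=\psi_j$ for $j\le m$, and put $\mathcal Bv=\sum_{j\le m}v_j\psi_j$. The design minimizes
$$
\int_0^\infty e^{2\delta t}\big(\nu\|g\|^2+|u|^2\big)\,dt\qquad\text{subject to}\qquad\partial_tg=-Gg+\mathcal Bu .
$$
Let $D=\delta-G$. The pair $(D,\mathcal B)$ is stabilizable by Lemma 2.2. By [8, Ch. 6], there is a unique bounded self-adjoint $\Pi\ge0$ such that, for all $g,g'$ in the domain of $G$,
$$
\langle Dg,\Pi g'\rangle+\langle\Pi g,Dg'\rangle-\mathcal B^*\Pi g\cdot\mathcal B^*\Pi g'+\nu\langle g,g'\rangle=0.\tag{4.1}
$$
Moreover, $D-\mathcal B\mathcal B^*\Pi$ generates an exponentially stable semigroup. Write $\Gamma=\mathcal B^*\Pi$, $F=\mathcal B\Gamma$ and $s_j=\Pi\psi_j$. The Riccati feedback is
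$$
u=-\Gamma g,\qquad\text{that is,}\qquad u_j=-\int s_j\,d\mu.\tag{4.2}
$$
We introduce the symmetric $m\times m$ matrices
$$
\mathsf D=\operatorname{diag}(\delta-\lambda_j),\qquad\mathsf M=\mathcal B^*\mathcal B,\qquad\mathsf Q=\Gamma\mathcal B-\mathsf D .
$$
Note that $D\mathcal B=\mathcal B\mathsf D$ and $\Theta^{-2}\le\mathsf M\le\Theta^2$.

**Lemma 4.1 (Structure of the gain).** *The matrix $\mathsf Q$ is positive definite, and*
$$
\mathsf Q\Gamma-\Gamma D=\nu\mathcal B^*,\qquad\mathsf Q^2=\mathsf D^2+\nu\mathsf M.\tag{4.3}
$$
*In particular, $|\mathsf D\mathsf Q^{-1}|=|\mathsf Q^{-1}\mathsf D|\le1$. Furthermore, $\psi_j,s_j\in C^1$ and $\alpha_j\in C^2$.*

*Proof.* The first identity is (4.1) with $g'$ in the range of $\mathcal B$. Composing it with $\mathcal B$ gives the second. Since $(D-\mathcal B\Gamma)\mathcal B=-\mathcal B\mathsf Q$, stability forces $\mathsf Q>0$.

The first identity also says that $D^*s_j=\sum_l\mathsf Q_{jl}s_l-\nu\psi_j$. Together with $G\psi_j=\lambda_j\psi_j$ and (2.2), elliptic bootstrapping gives $\psi_j,s_j\in W^{2,q}$ for all $q<\infty$. Schauder estimates then give $\alpha_j\in C^2$. ∎

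In closed loop, $\Phi(x)=\int U(x,x')\,\mu(dx')$, where
$$
U(x,x')=W(x-x')-(W*\bar\mu)(x)-\sum_j\alpha_j(x)s_j(x').\tag{4.4}
$$
The kernel $\nabla_xU$ is Lipschitz. Hence the closed loop has a unique global solution from every probability measure [19], and its drift is uniformly bounded. Since $\operatorname{div}_{\bar\mu}\nabla\Phi=-(\mathcal K+F)g$, identity (2.5) becomes
$$
\frac d{dt}H(h)=-\mathcal I(h)-\langle g,(\mathcal K+F)g\rangle.\tag{4.5}
$$
This identity is exact for the nonlinear equation.

### 4.2. Coercivity of the gain

In this subsection $\delta\ge48L(\beta+\kappa)$ and $\tau=2L/\delta$. We abbreviate $[g]=[g]_\tau$, $P=P_\delta$ and $P^\perp=\mathrm{Id}-P$. Lemma 2.3(c) gives
$$
\|Pg\|\le C_d[g].\tag{4.6}
$$
We first bound the response of the controller to the modes that it does not actuate.

**Lemma 4.2 (Response to fast modes).** *For all $g\in\mathcal X_0$ and all $\nu>0$, we have $|\Gamma P^\perp g|\le C_\Theta\kappa[g]$.*

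*Proof.* Put $\Gamma_\perp=\Gamma P^\perp$. Since $D$ preserves $E_\delta$,
$$
P^\perp DP^\perp=P^\perp D,\qquad PDP^\perp=P(D-D^*)P^\perp=P(\mathcal K^*-\mathcal K)P^\perp .
$$
Also $\Gamma P=(\mathsf Q+\mathsf D)\mathcal B^{-1}P$, where $\mathcal B^{-1}$ is defined on $E_\delta$. Composing the first identity in (4.3) with $P^\perp$ therefore gives
$$
\mathsf Q\Gamma_\perp-\Gamma_\perp D=\mathsf QJ,\qquad J=(\mathrm{Id}+\mathsf Q^{-1}\mathsf D)\mathcal B^{-1}P(\mathcal K^*-\mathcal K)P^\perp.\tag{4.7}
$$
By (2.2) and (4.6),
$$
\|J\|_{\rm HS}\le4\Theta\kappa,\qquad|Jg|\le4\Theta\kappa\|P^\perp g\|_1\le C_\Theta\kappa[g].
$$

For $j>m$, equation (4.7) reads $(\mathsf Q+\lambda_j-\delta)\Gamma_\perp\psi_j=\mathsf QJ\psi_j$. Since $\lambda_j>\delta$, this implies $|\Gamma_\perp\psi_j|\le|J\psi_j|$. For $j\le m$ we have $\Gamma_\perp\psi_j=0$. Summing squares and using the Riesz bounds,
$$
\|\Gamma_\perp\|\le\Theta^2\|J\|_{\rm HS}\le C_\Theta\kappa .
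$$

To pass to the weaker norm $[\cdot]$, differentiate $e^{-t\mathsf Q}\Gamma_\perp e^{tD}g$ and use (4.7). This gives
$$
\Gamma_\perp g=e^{-\tau\mathsf Q}\Gamma_\perp e^{\tau D}g+\int_0^\tau\mathsf Qe^{-t\mathsf Q}Je^{tD}g\,dt .
$$
By Lemma 2.3(a), both $\|e^{\tau D}g\|$ and $[e^{tD}g]$ are at most $2e^{2L}[g]$. By (4.3), the spectrum of $\mathsf Q$ lies in $[\sqrt\nu/\Theta,\ 2\delta+\Theta\sqrt\nu]$. Hence
$$
\int_0^\tau|\mathsf Qe^{-t\mathsf Q}|\,dt\le(2\delta+\Theta\sqrt\nu)\min\{\tau,\Theta/\sqrt\nu\}\le4L+\Theta^2 .
$$
Combining these bounds proves the lemma. ∎

**Proposition 4.3 (Coercivity).** *For all $g\in\mathcal X_0$ and all $\nu>0$,*
$$
\langle g,Fg\rangle\ge\frac\delta2\|P_{\delta/2}g\|^2-C_\Theta\kappa[g]^2 .
$$

*Proof.* Write $Pg=\mathcal Bv$. By (4.6), $|v|\le C_\Theta[g]$. We have
$$
\langle g,Fg\rangle=\langle Pg,DPg\rangle+v\cdot\mathsf M\mathsf Qv+v\cdot\mathsf M\Gamma P^\perp g .
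$$
By Lemma 2.2, the first term is at least $\frac\delta2\|P_{\delta/2}g\|^2-2\kappa\|Pg\|^2$. By Lemma 4.2, the last term is at least $-C_\Theta\kappa[g]^2$.

For the middle term, we show that the positive matrices $\mathsf M$ and $\mathsf Q$ almost commute. Let
$$
Y=\mathsf M\mathsf D-\mathsf D\mathsf M=\mathcal B^*(\mathcal K^*-\mathcal K)\mathcal B,\qquad Z=\mathsf M\mathsf Q-\mathsf Q\mathsf M .
$$
Then $\|Y\|_{\rm HS}\le2\Theta^2\kappa$. Taking the commutator of $\mathsf M$ with $\mathsf Q^2=\mathsf D^2+\nu\mathsf M$ eliminates $\nu$:
$$
Z\mathsf Q+\mathsf QZ=Y\mathsf D+\mathsf DY .
$$
In an orthonormal eigenbasis of $\mathsf Q$, with eigenvalues $q_i>0$, this reads
$$
(q_i+q_j)Z_{ij}=q_j(Y\mathsf D\mathsf Q^{-1})_{ij}+q_i(\mathsf Q^{-1}\mathsf DY)_{ij}.
$$
Thus $\|Z\|_{\rm HS}\le2\|Y\|_{\rm HS}$.

The matrix $Z'=\mathsf M^{1/2}\mathsf Q-\mathsf Q\mathsf M^{1/2}$ solves $\mathsf M^{1/2}Z'+Z'\mathsf M^{1/2}=Z$, so $\|Z'\|_{\rm HS}\le\frac\Theta2\|Z\|_{\rm HS}$. Finally,
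$$
\mathsf M\mathsf Q=\mathsf M^{1/2}\mathsf Q\mathsf M^{1/2}+\mathsf M^{1/2}Z',
$$
and the first summand is positive. Therefore $v\cdot\mathsf M\mathsf Qv\ge-C_\Theta\kappa|v|^2$. ∎

### 4.3. Global exponential stabilization

**Theorem 4.4 (Global stabilization).** *Under Assumption 2.1, there are constants $c_d,C_d,C_\Theta>0$ with the following property. Let $\delta,\nu>0$ and*
$$
\delta\ge\delta_0:=C_d\beta+C_\Theta\kappa .
$$
*For every initial probability measure, the solution of (1.1) with the feedback (4.2) has the following properties.*

*(i) For all $t\ge0$, $H(h(t))\le e^{-c_d\delta t}H(h(0))$.*

*(ii) For $t\ge1$, $\|g(t)\|\le Ce^{-\delta t}$. If $g(0)\in L^2$, then $\|g(t)\|\le Ce^{-\delta t}\|g(0)\|$ for all $t\ge0$. The constant $C$ does not depend on the initial measure.*

*(iii) If a bounded vector field $b(t,x)$ is added to the drift, then every solution satisfies*
$$
H(h(t))\le e^{-c_d\delta t}H(h(0))+\frac{\|b\|_\infty^2}{2c_d\sigma\delta}.
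$$

*Proof.* Theorem 3.2 with $\theta=\delta/2$ gives a constant $c_1=c_1(d)>0$ such that
$$
\tfrac12\mathcal I(h)+\tfrac\delta2\|P_{\delta/2}g\|^2\ge2c_1\delta\big(H(h)+[g]^2\big).
$$
Choose $\delta_0\ge48L(\beta+\kappa)$, of the stated form, so that $c_1\delta_0$ is at least $\kappa$ plus the error constant in Proposition 4.3. Then every density $h\in L^2$ satisfies
$$
\tfrac12\mathcal I(h)+\langle g,Fg\rangle\ge c_1\delta\big(H(h)+[g]^2\big)+\kappa[g]^2.\tag{4.8}
$$
Since $|\langle g,\mathcal Kg\rangle|\le\kappa[g]^2$, identity (4.5) yields
$$
\frac d{dt}H\le-\tfrac12\mathcal I-c_1\delta H .
$$
This proves (i). The field $b$ adds to the right-hand side at most $|\langle\nabla h,b\rangle|\le\frac12\mathcal I+\|b\|_\infty^2/(2\sigma)$, which proves (iii).

For (ii), recall that $h(1)$ is bounded uniformly in the initial measure. By (i) and Pinsker's inequality, for each $\varepsilon>0$ there is $t_0\ge1$, independent of that measure, such that $\|g(t)\|_1\le\varepsilon$ for $t\ge t_0$. Write the closed loop as
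$$
\partial_tg=-(G+F)g+\operatorname{div}_{\bar\mu}(g\nabla\Phi),\qquad\|\nabla\Phi\|_\infty\le C\|g\|_1 .
$$
The operator $G+F$ is a bounded perturbation of $A$, and $D-F$ is exponentially stable. Hence, for some $\eta>0$,
$$
\|e^{-t(G+F)}\operatorname{div}_{\bar\mu}Z\|\le C(1+t^{-1/2})e^{-(\delta+\eta)t}\|Z\| .
$$
By Duhamel's formula, $y(t)=\sup_{t_0\le s\le t}e^{\delta(s-t_0)}\|g(s)\|$ satisfies $y(t)\le C\|g(t_0)\|+C\varepsilon y(t)$. Fixing $\varepsilon$ small gives $y(t)\le C\|g(t_0)\|$.

Before time $t_0$ we use $\|h\nabla\Phi\|\le C(1+\|g\|)\|g\|_1\le C\|g\|$. The energy estimate for (2.1) then gives $\frac d{dt}\|g\|^2\le C\|g\|^2$. Applying this on $[1,t_0]$ or on $[0,t_0]$ proves the two claims in (ii). ∎

**Remark 4.5 (The design of [14, 16]).** Those papers pose the regulator problem in a negative Sobolev norm. With constant weights $\nu$, their gain $F'$ is given by
$$
F'\psi_j=\Big(\delta-\lambda_j+\sqrt{(\delta-\lambda_j)^2+\nu}\Big)\psi_j\quad(j\le m),\qquad F'\psi_j=0\quad(j>m).
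$$
Let $F_0$ be this operator at $\nu=0$. By (4.3), $F\psi_j\to F_0\psi_j$ as $\nu\to0$, so Proposition 4.3 holds for $F_0$ by density. The operator $F'-F_0$ has range in $E_\delta$, and the Riesz bounds give
$$
\|(F'-F_0)g\|\le C_\Theta\sqrt\nu\,\|e^{-\tau G}g\|\le C_\Theta\sqrt\nu\,[g].
$$
By (4.6), inequality (4.8) therefore holds for $F'$ when $\delta\ge\delta_0+C_\Theta\sqrt\nu$. The corresponding functions $s_j$ are eigenfunctions of $G^*$, hence of class $C^1$, and $D-F'$ is exponentially stable. The proofs of Theorems 4.4 and 5.3 use nothing else about the gain, so both apply to this design in that range.

### 4.4. The threshold cannot be removed

If $V=0$ and $\bar\mu$ is uniform, then $\beta=0$, $\Theta=1$ and $\kappa=\|\Delta W\|_\infty$. Thus $\delta_0=C_d\|\Delta W\|_\infty$.

**Proposition 4.6.** *For every $d,n\ge1$ there is a smooth even $W$ with $\|\Delta W\|_\infty=2870\,\sigma n^2$ and the following property. For $V=0$, the uniform target, every $\nu>0$ and every $\delta<\|\Delta W\|_\infty/5740$, the closed loop has a nonuniform stationary state.*

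*Proof.* On the circle with normalized measure, let $w(s)=-\sum_{l=1}^{20}\cos ls$ and
$$
\mathcal F(\rho)=\int\rho\log\rho+\tfrac12\int\rho\,(w*\rho).
$$
The Fejér kernel of degree $20$ is bounded by $21$. Its free energy is therefore at most
$$
\log21-\tfrac12\sum_{l=1}^{20}(l/21)^2<0=\mathcal F(1).
$$
A minimizer $\rho$ of $\mathcal F$ exists and satisfies $\rho\propto e^{-w*\rho}$ [6]. By the last display it is not constant.

Put $W(x)=\sigma w(nx_1)$. Then $h=\rho(nx_1)$ is stationary for the uncontrolled equation. The operator $G$ is a Fourier multiplier, and its eigenvalues at the frequencies present in $g$ are at least $\sigma n^2/2>\delta$. By (4.3) and orthogonality, $\Gamma\psi_j=0$ for $j>m$. Hence $\Gamma g=0$, and $h$ is also stationary in closed loop. ∎

## 5. The controlled particle system

Let $\mu^N=N^{-1}\sum_i\delta_{X^i}$, and write $\mu(\varphi)=\int\varphi\,d\mu$. With independent Brownian motions $B^i$, the particles solve
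$$
dX^i=-\nabla\Big(V+W*\mu^N+\sum_ju_j\alpha_j\Big)(X^i)\,dt+\sqrt{2\sigma}\,dB^i,\qquad u_j=-\mu^N(s_j).\tag{5.1}
$$
For a density $f$ relative to $\bar\mu^{\otimes N}$, let $H_N(f)$ and $\mathcal I_N(f)$ be its entropy and Fisher information. We keep $\delta\ge\delta_0$ and $\tau=2L/\delta$, and define the smoothed empirical density
$$
\bar p=\frac1N\sum_ip_\tau(X^i,\cdot).
$$
In the next two lemmas, $(X^1,\dots,X^N)$ has density $f$, which is bounded above and away from zero.

**Lemma 5.1 (Entropy of an exchangeable law).** *If $f$ is symmetric, then*
$$
H_N(f)\le4\tau\mathcal I_N(f)+N\,\mathbb E\|\bar p-1\|^2+C,
$$
*where $C$ does not depend on $f$ or $N$.*

The proof is in Appendix A. The second lemma transfers (4.8) to empirical measures. It compares them with averages of conditional laws, a device used by S. Wang [20].

**Lemma 5.2 (Coercivity for empirical measures).** *With $C$ independent of $f$ and $N$,*
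$$
\tfrac12\mathcal I_N(f)+N\,\mathbb E\sum_j\mu^N(\psi_j)\mu^N(s_j)\ge\frac{c_1\delta}2N\,\mathbb E\|\bar p-1\|^2-C .
$$

*Proof.* Let $h_i$ be the conditional density of $X^i$ given $X^1,\dots,X^{i-1}$. Set $h_*=N^{-1}\sum_ih_i$, $g_*=h_*-1$ and $\mu_*=h_*\bar\mu$. Convexity of the Fisher information, used twice, gives
$$
N\,\mathbb E\,\mathcal I(h_*)\le\sum_i\mathbb E\,\mathcal I(h_i)\le\mathcal I_N(f).
$$

Consider the bounded map $\Xi(x)=\big(p_\tau(x,\cdot)-1,(\psi_j(x))_j,(s_j(x))_j\big)$, which takes values in $\mathcal X_0\times\mathbb R^m\times\mathbb R^m$. On this Hilbert space define
$$
\mathcal Q(z,v,w)=v\cdot w-\tfrac12c_1\delta\|z\|^2 .
$$
Since $\mu_*(\Xi)=(T_\tau g_*,\mathcal B^*g_*,\Gamma g_*)$, inequality (4.8) implies
$$
\tfrac12\mathcal I(h_*)+\mathcal Q(\mu_*(\Xi))\ge\tfrac12c_1\delta[g_*]^2 .
$$

The difference $\zeta=\mu^N(\Xi)-\mu_*(\Xi)$ is an average of $N$ bounded martingale differences, so $\mathbb E|\zeta|^2\le C/N$. Also $\bar\mu(\Xi)=0$, so $|\mu_*(\Xi)|\le C\|g_*\|_1\le C[g_*]$. Expanding $\mathcal Q$, we obtain
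$$
\tfrac12\mathcal I(h_*)+\mathcal Q(\mu^N(\Xi))\ge\tfrac12c_1\delta[g_*]^2-C[g_*]|\zeta|-C|\zeta|^2\ge-C|\zeta|^2 .
$$
Multiplying by $N$ and taking expectations proves the lemma. ∎

**Theorem 5.3 (Stabilization of particles for all times).** *Let Assumption 2.1 hold, let $\delta,\nu>0$, and let $\delta\ge\delta_0$, with $C_\Theta$ enlarged if necessary. There is $C$, independent of $N$, $t$ and the initial law, such that (5.1) has the following properties.*

*(i) For every exchangeable initial law, $H_N(t)\le e^{-c_d\delta t}H_N(0)+C$.*

*(ii) For every initial law, every measurable $\varphi$ with $|\varphi|\le1$, and all $t\ge0$,*
$$
\mathbb E\big|\mu^N_t(\varphi)-\bar\mu(\varphi)\big|^2+\mathbb E|u(t)|^2\le C\Big(e^{-c_d\delta t}+\frac1N\Big).
$$

*Proof.* Apply (2.5) on $\Omega^N$ with $Z_i=N^{-1}\sum_l\nabla_xU(x_i,x_l)$ and integrate by parts. By (4.4),
$$
-\operatorname{div}_{\bar\mu}\nabla_xU(x,x')=k(x,x')+\sum_j\psi_j(x)s_j(x').
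$$
The terms with $i=l$ have a bounded total, because $\nabla_xU$ is Lipschitz. Therefore
$$
\frac d{dt}H_N\le-\mathcal I_N-N\,\mathbb E\sum_j\mu^N(\psi_j)\mu^N(s_j)-\frac1N\sum_{i\ne l}\mathbb E\,k(X^i,X^l)+C.\tag{5.2}
$$
The dynamics preserve exchangeability. By Lemmas 5.1 and 5.2, the first two terms sum to at most $-2c_2\delta H_N+C$, where $2c_2=\min\{1/(16L),c_1/2\}$.

For the third term we use the following consequence of [11, Thm. 4]. There is an absolute constant $\eta_0>0$ such that, whenever $|q|\le\eta_0$ and $q$ has zero $\bar\mu$-mean in each variable,
$$
\int\exp\Big(\frac1N\sum_{i,l}q(x_i,x_l)\Big)\,d\bar\mu^{\otimes N}\le4 .
$$
If $\kappa>0$, take $q=-\eta_0k/\kappa$, set to zero on the diagonal. The Gibbs variational inequality bounds the third term of (5.2) by $(\kappa/\eta_0)(H_N+\log4)$. When $c_2\delta\ge\kappa/\eta_0$, we obtain $\frac d{dt}H_N\le-c_2\delta H_N+C$. This proves (i).

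For (ii), a random relabeling makes the initial law exchangeable without changing $\mu^N$. Conditionally on the initial positions $x_i$, Girsanov's theorem shows that the law at time one has entropy at most $CN$ relative to $\bigotimes_ip_1(x_i,\cdot)\bar\mu$. Since $p_1$ is bounded and entropy is convex, $H_N(1)\le CN$. By (i), $H_N(t)\le C(1+Ne^{-c_2\delta t})$ for $t\ge1$.

Under $\bar\mu^{\otimes N}$, Hoeffding's inequality gives $\mathbb E\exp\big(N|\mu^N(\varphi)-\bar\mu(\varphi)|^2/4\big)\le3$. The Gibbs inequality then yields
$$
\mathbb E|\mu_t^N(\varphi)-\bar\mu(\varphi)|^2\le\frac4N\big(H_N(t)+\log3\big).
$$
Taking $\varphi$ proportional to $s_j$ bounds the control. For $t\le1$ the claim follows by enlarging $C$. ∎

## 6. Logarithmic interactions in two dimensions

**Assumption 6.1.** We have $d=2$, $\sigma>0$ and $V\in W^{2,\infty}$. The potential $W\in L^1$ is even and satisfies $\sup_{\xi\in\mathbb Z^2}|\xi|^2|\widehat W(\xi)|<\infty$. The density $\bar\mu$ solves (1.2), and $\log\bar\mu\in W^{2,\infty}$.

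The kernel of $\mathcal K$ may now be singular, but $\mathcal K$ is still bounded on $\mathcal X_0$. Put $\chi=\|\mathcal K\|$. The main example is the Keller–Segel equation of mass $M$, for which $V=0$ and $\Delta W*\mu=M(\mu-(2\pi)^{-2})$. At the uniform state, $\mathcal K=-\chi\,\mathrm{Id}$ with $\chi=M/(4\pi^2)$.

In this section $\psi_j$ are orthonormal eigenfunctions of $A$ in $\mathcal X_0$. The projection $P_\theta$ is onto those with eigenvalue at most $\theta$, and we use one actuator for each of them, with $\operatorname{div}_{\bar\mu}\nabla\alpha_j=\psi_j$. Theorem 3.2, applied to the model with potential $-\sigma\log\bar\mu$ and no interaction, gives (3.1) for $\theta\ge24L\beta$.

The next lemma rests on a dichotomy. If the low modes are small, no small square carries much mass, and diffusion dominates attraction. Otherwise, the feedback can remove entropy as fast as its gain allows.

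**Lemma 6.2.** *There is $\theta_0$ such that, for each $\theta\ge\theta_0$, some constant $C_*$ satisfies*
$$
\chi\|g\|^2\le\tfrac14\mathcal I(h)+C_*e^{C_*H(h)}\|P_\theta g\|^2\tag{6.1}
$$
*for all densities $h\in L^2$. If $\bar\mu$ is uniform, $\theta_0$ can be taken to be an absolute constant times $\sigma+\chi$.*

*Proof.* Assume $\theta\ge24L(\beta+\sigma)$. Put $\tau=L/\theta$ and $p=\|P_\theta g\|$.

*Step 1: small $p$.* Divide $\Omega$ into $n^2$ equal squares $Q$, where $n=\lceil(\sigma\tau)^{-1/2}\rceil$. Let $\mathbf E$ denote averaging with respect to $\bar\mu$ over each square. On each square, $\bar\mu$ varies by at most an absolute factor. By (2.3), $\mathbf Ef\le C_dT_\tau f$ for $f\ge0$.

The planar Sobolev–Poincaré inequality and Cauchy–Schwarz give
$$
\inf_{c\in\mathbb R}\int_Q|h-c|^2dx\le C_d\Big(\int_Q|\nabla h|\,dx\Big)^2\le C_d\int_Qh\,dx\int_Q\frac{|\nabla h|^2}h\,dx .
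$$
Summing over the squares, $\|h-\mathbf Eh\|^2\le C_d\tau\|\mathbf Eh\|_\infty\mathcal I(h)$. Since $\|\mathbf Eg\|\le C_d[g]_\tau$ and $\|\mathbf Eh\|_\infty\ge1$, inequality (3.1) yields
$$
\|g\|^2\le C_dp^2+C_d\theta^{-1}\|\mathbf Eh\|_\infty\,\mathcal I(h).\tag{6.2}
$$
If $p\le1$, the spectral theorem and (2.6) give
$$
\|T_\tau h\|\le2+e^{-L/2}\|T_{\tau/2}h\|\le2+\tfrac1{12}\|T_\tau h\| .
$$
Thus $\|\mathbf Eh\|\le C_d$, and so $\|\mathbf Eh\|_\infty\le C_dn(\min\bar\mu)^{-1/2}$. This is $O(\sqrt\theta)$. For large $\theta$, (6.2) therefore implies (6.1) whenever $p\le p_0:=1$.

For uniform $\bar\mu$ there is a better bound. Let $\varphi$ be the product Fejér kernel of degree $n-1$, centered at the center of $Q$. It is nonnegative and is at least $(4n/\pi^2)^2$ on $Q$. Moreover, $\varphi-1$ lies in the range of $P_\theta$. Hence, on $Q$,
$$
(4/\pi^2)^2\,\mathbf Eh\le\langle\varphi,h\rangle\le1+\|\varphi\|p .
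$$
So $\|\mathbf Eh\|_\infty\le13$ whenever $p\le p_0:=1/\|\varphi\|$. In this range, (6.2) implies (6.1) as soon as $\theta\ge C_d(\sigma+\chi)$.

*Step 2: $p>p_0$.* We use the classical truncation of [12]. Let $\ell\ge e^2$. On $\{h\le2\ell\}$ we have $g^2\le4\ell\phi(h)$, and elsewhere $|g|\le2(h-\ell)_+$. The function $(h-\ell)_+$ vanishes on a set of $\bar\mu$-measure at least $1/2$. Also, $\phi(s)\ge\frac s2\log\ell$ for $s\ge\ell$. Sobolev's inequality and Cauchy–Schwarz now give
$$
\|g\|^2\le4\ell H+C\Big(\int_{h>\ell}|\nabla h|\,d\bar\mu\Big)^2\le4\ell H+\frac{C_1H}{\log\ell}\,\mathcal I,
$$
where $C_1$ depends only on $\bar\mu$ and $\sigma$. Choose $\log\ell=2+4C_1\chi H$. Then $\chi\|g\|^2\le\frac14\mathcal I+4\chi\ell H\,p^2/p_0^2$, which gives (6.1) for $C_*$ large enough. ∎

**Theorem 6.3 (Global stabilization without blow-up).** *Let Assumption 6.1 hold, and let $\theta\ge\theta_0$ and $C_*$ be as in Lemma 6.2. Consider the static feedback*
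$$
u_j=-\gamma(\mu)\int\psi_j\,d\mu,\qquad\gamma(\mu)=\theta+C_*\exp\Big(C_*\int h\log(1+h)\,d\bar\mu\Big).
$$
*For every probability density $\mu_0\in L^2$, the closed loop has a unique global mild solution in $C([0,\infty);L^2)$. Along this solution the control is bounded, and*
$$
H(h(t))\le e^{-c\theta t}H(h(0))
$$
*with an absolute constant $c>0$. For the Keller–Segel equation with the uniform target, $O(1+M/\sigma)$ actuators suffice.*

*Proof.* The embeddings $H^{1/2}\subset L^4$ and $L^{4/3}\subset H^{-1/2}$ give
$$
\|\nabla W*(\bar\mu g)\|_4\le C\|g\|_{4/3}\le C\|g\|_1^{1/2}\|g\|^{1/2}.\tag{6.3}
$$
The gain $\gamma$, evaluated at $|h|$, is Lipschitz on bounded subsets of $L^2$. Also, $e^{\sigma t\Delta}\nabla\cdot$ maps $L^{4/3}$ to $L^2$ with norm $O(t^{-3/4})$. The contraction principle therefore gives a unique maximal solution in $C([0,T_*);L^2)$, and $\|h(t)\|\to\infty$ as $t\to T_*$ if $T_*<\infty$.

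The drift is bounded in $L^4$, locally in time. By [1], on compact subsets of $(0,T_*)$ the solution is bounded above and away from zero and lies in $L^2_tH^1_x$. Hence (2.5) applies.

We have $H\le\int h\log(1+h)\,d\bar\mu\le H+1$. Thus (6.1) and (3.1) give
$$
\frac d{dt}H=-\mathcal I-\langle g,\mathcal Kg\rangle-\gamma\|P_\theta g\|^2\le-\tfrac34\mathcal I-\theta\|P_\theta g\|^2\le-\tfrac14\mathcal I-c\theta H .
$$
This proves the decay on $[0,T_*)$ and shows that $\gamma$ and $u$ are bounded. In two dimensions $\|g\|^2\le C\|\nabla h\|_1^2\le C\mathcal I$, so it also gives $\int_0^{T_*}\|g\|^2dt<\infty$.

For the rest of the proof, $C$ may depend on $\mu_0$. By (6.3) and Ladyzhenskaya's inequality,
$$
\frac12\frac d{dt}\|h\|^2+\sigma\|\nabla h\|^2\le\|\nabla h\|\,\|h\|_4\|\nabla\Phi\|_4\le C\|h\|_{H^1}^{3/2}\|h\| .
$$
Young's inequality gives $\frac d{dt}\|h\|^2\le C(1+\|g\|^2)\|h\|^2$. By Grönwall's lemma, $\|h\|$ is bounded on bounded time intervals, so $T_*=\infty$.

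For the uniform target, take $\theta=\theta_0$. The number of actuators is the number of $\xi\in\mathbb Z^2\setminus\{0\}$ with $\sigma|\xi|^2\le\theta_0$, which is $O(1+\chi/\sigma)$. ∎

**Remark 6.4 (Number of actuators).** For large mass, the order $M/\sigma$ is necessary for any feedback along which the entropy never increases. Suppose there are fewer shape functions than nonzero frequencies with $\sigma|\xi|^2<\chi$. Then some $g\ne0$ in the span of these modes is orthogonal to every $\Delta\alpha_j$. At $h=1+\varepsilon g$ with $\varepsilon$ small, (2.5) gives $\frac d{dt}H>0$ whatever the value of $u$.

## 7. Conclusions

Above a threshold on the design rate, the linear-quadratic regulator computed at one stationary state attracts every solution of the nonlinear McKean–Vlasov equation. It also stabilizes the particle system on the whole time axis. The same entropy inequality, combined with a state-dependent gain, prevents blow-up for logarithmic interactions in two dimensions.

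Our results leave open (i) Riccati designs with general weights, or with Fourier shape functions at nonuniform targets; (ii) the best values of $c_d$ and $\delta_0$; and (iii) global static stabilization of the Keller–Segel equation in dimension three, where the entropy no longer controls concentration.

## Appendix A. Proof of Lemma 5.1

By (2.4) on $\Omega^N$, it suffices to show that
$$
H_N(T_\tau^{\otimes N}f)\le N\,\mathbb E\|\bar p-1\|^2+C.
$$
We use the bound for permutation mixtures due to Han and Niles-Weed [10], and include its short proof in our setting.

Let $\rho_i=p_\tau(X^i,\cdot)$, and define
$$
\pi=\frac1{N!}\sum_{\varsigma\in S_N}\bigotimes_i\rho_{\varsigma(i)} .
$$
Since $f$ is symmetric, $T_\tau^{\otimes N}f=\mathbb E\pi$. By convexity, $H_N(T_\tau^{\otimes N}f)\le\mathbb EH_N(\pi)$.

Now fix the positions $X^i$. Every one-particle marginal of $\pi$ equals $\bar p$. By Jensen's inequality,
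$$
H_N(\pi)=NH(\bar p)+\int\pi\log\frac\pi{\bar p^{\otimes N}}\,d\bar\mu^{\otimes N}\le N\|\bar p-1\|^2+\log\int\frac{\pi^2}{\bar p^{\otimes N}}\,d\bar\mu^{\otimes N}.
$$
The last integral equals $\frac{N^N}{N!}\operatorname{per}\mathsf A$, where per denotes the permanent and
$$
\mathsf A_{il}=\frac1N\int\frac{\rho_i\rho_l}{\bar p}\,d\bar\mu .
$$
This matrix is positive semidefinite and doubly stochastic. Choose $\varepsilon\in(0,1)$ with $\varepsilon\le p_\tau\le\varepsilon^{-1}$. Then $\varepsilon^2\le N\mathsf A_{il}\le\varepsilon^{-2}$. Consequently its eigenvalues satisfy
$$
\omega_1=1,\qquad0\le\omega_i\le1-\varepsilon^2\quad(i\ge2),\qquad\sum_i\omega_i\le\varepsilon^{-2}.
$$

Let $z$ be a circular complex Gaussian vector with covariance $\mathsf A$. Then $|z|^2$ has the law of $\sum_i\omega_i\mathcal E_i$, where the $\mathcal E_i$ are independent standard exponential variables. Wick's formula and the arithmetic–geometric mean inequality give
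$$
\operatorname{per}\mathsf A=\mathbb E\prod_i|z_i|^2\le N^{-N}\mathbb E|z|^{2N}=\frac{N!}{N^N}\sum_{n_1+\dots+n_N=N}\prod_i\omega_i^{n_i}\le\frac{N!}{N^N}\prod_{i\ge2}\frac1{1-\omega_i}.
$$
The logarithm of the last product is at most $\sum_{i\ge2}\omega_i/(1-\omega_i)\le\varepsilon^{-4}$. This bound is independent of $N$ and of the positions. ∎

## References

[1] D. G. Aronson, *Non-negative solutions of linear parabolic equations*, Ann. Scuola Norm. Sup. Pisa (3), 22 (1968), pp. 607–694.

[2] T. Aubin, *Meilleures constantes dans le théorème d'inclusion de Sobolev et un théorème de Fredholm non linéaire pour la transformation conforme de la courbure scalaire*, J. Funct. Anal., 32 (1979), pp. 148–174.

[3] A. Azouani and E. S. Titi, *Feedback control of nonlinear dissipative systems by finite determining parameters: a reaction-diffusion paradigm*, arXiv:1301.6992.

[4] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

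[5] T. Breiten, K. Kunisch, and L. Pfeiffer, *Control strategies for the Fokker–Planck equation*, ESAIM Control Optim. Calc. Var., 24 (2018), pp. 741–763.

[6] J. A. Carrillo, R. S. Gvalani, G. A. Pavliotis, and A. Schlichting, *Long-time behaviour and phase transitions for the McKean–Vlasov equation on the torus*, Arch. Ration. Mech. Anal., 235 (2020), pp. 635–690.

[7] L. Chizat, *Mean-field Langevin dynamics: exponential convergence and annealing*, Trans. Mach. Learn. Res., 2022.

[8] R. F. Curtain and H. Zwart, *An Introduction to Infinite-Dimensional Linear Systems Theory*, Springer, 1995.

[9] A. Duca, E. Pozzoli, and C. Urbani, *On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories*, arXiv:2407.10521.

[10] Y. Han and J. Niles-Weed, *Approximate independence of permutation mixtures*, arXiv:2408.09341.

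[11] P.-E. Jabin and Z. Wang, *Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels*, Invent. Math., 214 (2018), pp. 523–591.

[12] W. Jäger and S. Luckhaus, *On explosions of solutions to a system of partial differential equations modelling chemotaxis*, Trans. Amer. Math. Soc., 329 (1992), pp. 819–824.

[13] D. Kalise, L. M. Moschen, and G. A. Pavliotis, *Linearization-based feedback stabilization of McKean–Vlasov PDEs*, arXiv:2507.12411.

[14] D. Kalise, L. M. Moschen, and G. A. Pavliotis, *Feedback control and local convexification of Wasserstein gradient flows*, arXiv:2603.13588.

[15] D. Kalise, L. M. Moschen, and G. A. Pavliotis, *Control strategies for multi-species Wasserstein gradient flows*, arXiv:2609.11422.

[16] D. Kalise, L. M. Moschen, and G. A. Pavliotis, *Mean-field feedback control on N-agent swarms: long-time local stabilization guarantees*, arXiv:2612.45336.

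[17] A. Kiselev and X. Xu, *Suppression of chemotactic explosion by mixing*, Arch. Ration. Mech. Anal., 222 (2016), pp. 1077–1112.

[18] H. J. Sussmann and P. V. Kokotović, *The peaking phenomenon and the global stabilization of nonlinear systems*, IEEE Trans. Automat. Control, 36 (1991), pp. 424–440.

[19] A.-S. Sznitman, *Topics in propagation of chaos*, in École d'Été de Probabilités de Saint-Flour XIX, Lecture Notes in Math. 1464, Springer, 1991, pp. 165–251.

[20] S. Wang, *Large-scale concentration and relaxation for mean-field Langevin particle systems*, arXiv:2508.16428.
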